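# The Work Value of Looking at the Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial Szilard engine, an agent extracts work from $n$ independently prepared molecules without making any measurement. We ask what she gains if she may occasionally check how much work has been stored. Such a look reveals nothing about the remaining molecules and is worthless under exponential utility. It does help an agent who must reach a work target with a prescribed probability. For distinct, full-support prior and equilibrium distributions on a finite set, we prove that looks taken when $t_1>\dots>t_k$ rounds remain raise the attainable target by
$$\frac{k_BT}{2r}\sum_{j=1}^k\ln\Big[1+r\Big(1-\frac{t_j}{t_{j-1}}\Big)\Big],\qquad t_0=n,$$
with an error that stays bounded as $n\to\infty$, uniformly over all schedules. Here $r>-1$ is the risk parameter associated with a fixed reliability exponent, and the limit $r=0$ applies at fixed failure probability. Geometric schedules are therefore optimal up to a bounded amount of work. Of order $\ln^2 n$ looks are necessary and sufficient to come within a bounded distance of the hypothesis-testing limit on work extraction.

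---

*Introduction.* The work delivered by a small engine fluctuates, so its operator must decide what to optimize. Arcos, Faist, Sagawa and Oppenheim [1] compared two objectives in an engine equivalent to Kelly betting [2,3]. One is the expected exponential (CARA) utility of the work. The other is the exponential rate that governs the probability of reaching a work target. They found that both select the same family of protocols. These protocols repeat one operation in every round and use no feedback.

The operator of such an engine still has something she could look at, namely the battery. Its level carries no information about the molecules yet to come. It does tell her whether she is ahead of her target or behind it. How much work is a look worth, and when should she take it?

Here we answer this question for every schedule of looks, up to a bounded amount of work. The two objectives of Ref. [1] now give different answers. Under CARA utility, looks are worth exactly nothing. Under a reliability requirement, they are worth up to $\frac12k_BT\ln n$, and the part recovered by a given schedule has a closed form. It depends on the engine only through the risk parameter $r$. At fixed failure probability, for example, $k$ well-separated looks are worth $\frac k2k_BT+O(1)$.

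The two extreme cases are classical. The tail probabilities of a fixed bet follow from the Bahadur–Rao theorem [4]. Reaching a goal by a deadline with continuously observed wealth was studied in Refs. [5–7] and reduces to a Neyman–Pearson problem [8]; see Refs. [9,10] for recent work on finite-horizon betting. The same testing problem governs single-shot work extraction [11,12], and its logarithmic corrections are known [13–15].

Several related ideas also precede ours. Limits on the number of revisions have been studied for mean-square hedging, where rebalancing dates should crowd towards maturity [16], and for batched bandits [17]. Feedback that carries no information about the future is known to improve second-order coding rates [18]. The continuum version of our $r=0$ sum appears as the logarithmic utility of an insider who knows the endpoint of a Brownian motion [19]. To our knowledge, the value of a limited set of looks for reaching a target has not been determined before.

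*The adversarial Szilard engine with looks.* We set $k_BT=1$. Charlie's prior $P$ and Bob's equilibrium distribution $Q$ are distinct and have full support on a finite set. In each of $n$ rounds, Alice chooses a distribution $q$, which we call her bet. In the binary engine this is the final position of the partition. Charlie draws $x$ from $P$, independently of earlier rounds, and Alice extracts
$$w_q(x)=\ln\frac{q(x)}{Q(x)}.\tag{1}$$
We write $W_n$ for the total work. The protocols of Ref. [1], with their work rates and probability exponents, are
$$Q_\mu\propto P^\mu Q^{1-\mu},\qquad R_\mu=D(Q_\mu\|Q),\qquad d_\mu=D(Q_\mu\|P),\qquad \mu=\frac1{1+r}.\tag{2}$$
For $r>0$, the rate $R_\mu$ lies below the maximal mean work $K=D(P\|Q)$, and failure to reach $nR_\mu$ is rare. For $-1<r<0$, it lies above $K$, and success is rare.

A *schedule* is a sequence of integers $\mathbf t=(n=t_0>t_1>\dots>t_k\ge1)$, with $k\ge0$. Alice takes her $j$th look when $t_j$ rounds remain. At the start and at each look, she commits to the time of her next look, if any, and to all bets until then. These bets are arbitrary and may differ from round to round. Our converse bounds allow her to randomize and to see all past outcomes at each look. Our protocols use only the battery readings.

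Let $\mathcal S$ be any nonempty set of schedules. An *$\mathcal S$-protocol* is one whose realized schedule always belongs to $\mathcal S$. This covers a single schedule fixed in advance, as well as a budget of $k$ looks whose times depend on earlier readings. We denote by $W^\epsilon_n(\mathcal S)$ the supremum of the targets $w$ for which some $\mathcal S$-protocol has $\Pr(W_n<w)\le\epsilon$.

Two observations set the scale of the problem. First, the certainty equivalent of a single round is at most the Rényi divergence $D_\mu(P\|Q)$ [1,3], whatever happened before. Conditioning round by round shows that looks cannot improve on $nD_\mu(P\|Q)$.

Second, every protocol satisfies $\mathbb E_{Q^{\otimes n}}e^{W_n}=1$, so that
$$Q^{\otimes n}(W_n\ge w)\le e^{-w}.\tag{3}$$
With a look after every round, Alice can bet the successive conditional distributions of $Q^{\otimes n}(\,\cdot\,|E)$ for any event $E$. She then extracts $-\ln Q^{\otimes n}(E)$ whenever $E$ occurs. Unlimited looks therefore attain the hypothesis-testing limit imposed by Eq. (3).

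*The value of a schedule.* Define
$$\boxed{\;\Gamma_r(\mathbf t)=\frac1{2r}\sum_{j=1}^k\ln\Big[1+r\Big(1-\frac{t_j}{t_{j-1}}\Big)\Big],\qquad \Gamma_0(\mathbf t)=\frac12\sum_{j=1}^k\Big(1-\frac{t_j}{t_{j-1}}\Big)\;}\tag{4}$$
and let $\Gamma_r(\mathcal S)=\max_{\mathbf t\in\mathcal S}\Gamma_r(\mathbf t)$. Our first result covers both reliability regimes of Ref. [1].

**Theorem 1.** *Fix $r>-1$ with $r\ne0$. For a target $nR_\mu+b$ with $|b|\le\sqrt n$, let $p^*$ be the infimum of the failure probability over $\mathcal S$-protocols if $r>0$, and the supremum of the success probability if $r<0$. Then, for $n\ge n_0$,*
$$\boxed{\;\ln p^*=-nd_\mu-\tfrac12\ln n+r\,[\,b-\Gamma_r(\mathcal S)\,]+O(1)\;}\tag{5}$$
*where $n_0$ and the implied constant depend only on $P$, $Q$ and $r$. In particular, if $\epsilon=e^{-nd_\mu}$ for $r>0$, or $1-\epsilon=e^{-nd_\mu}$ for $r<0$, then*
$$W_n^\epsilon(\mathcal S)=nR_\mu+\frac{\ln n}{2r}+\Gamma_r(\mathcal S)+O(1).\tag{6}$$

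Our second result concerns a fixed failure probability, the usual setting of single-shot thermodynamics. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $0<\epsilon<1$, and let $\sigma^2$ be the variance of $\ln(P/Q)$ under $P$. Then, for $n\ge n_0$,*
$$\boxed{\;W_n^\epsilon(\mathcal S)=nD(P\|Q)+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+\Gamma_0(\mathcal S)+O(1)\;}\tag{7}$$
*where $n_0$ and the implied constant depend only on $P$, $Q$ and $\epsilon$.*

Both theorems are proved in the Supplementary Material (SM). They are attained by protocols that follow a schedule fixed in advance and play one member of the family (2) between consecutive looks. Roughly speaking, Alice picks the member whose rate equals the missing work per remaining round, while staying close to $Q_\mu$. She becomes more risk averse when ahead and less so when behind.

Without looks, $\Gamma_r=0$. With a look after every round, $\Gamma_r=\frac12\ln n+O(1)$. Equation (5) then gives the known prefactor $n^{-1/(2\mu)}$ of optimal tests [14,15], and Eq. (7) gives Strassen's third-order term $\frac12\ln n$ [13]. In this engine, that term is entirely due to watching the battery.

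The following heuristic explains the form of Eq. (4). Once the leading exponential is removed, the rare-event probability is approximately a Gaussian function of Alice's deficit. In suitable units, a round whose bet is already committed adds $1$ to its variance. Optimizing that bet for the known deficit changes the contribution to $\mu$, but leaves the height of the Gaussian unchanged. A block running from $t$ down to $t'$ remaining rounds therefore produces the height
$$(t-t'+\mu t')^{-1/2}=(\mu t)^{-1/2}\,[1+r(1-t'/t)]^{-1/2},\tag{8}$$
while its optimized variance is $\mu t$. Each block leaves behind one bracketed factor. The proof has to control arbitrary bets, and to keep the total error bounded over as many as $n$ blocks.

*How often to look.* Optimizing Eq. (4) gives the value of a budget of looks (see SM).

**Corollary.** *In the settings of Eqs. (6) and (7), allowing at most $k\ge1$ looks raises the attainable target by*
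$$\boxed{\;\Delta W_k=\frac{k}{2r}\ln\!\big[1+r\,(1-n^{-1/k})\big]+O(1)\;}\tag{9}$$
*uniformly in $k$. For $r=0$ the leading term is $\frac k2(1-n^{-1/k})$. The fixed schedule $t_j=\lceil n^{1-j/k}\rceil$, with repetitions deleted, attains this value. Timing the looks adaptively therefore gains at most a bounded amount.*

Three cases are instructive.

- **Few looks.** For $k\le\ln n/\ln\ln n$, the gain is $k\frac{\ln(1+r)}{2r}+O(1)$. At a fixed target with $r>0$, the looks multiply the failure probability by $\mu^{k/2}$, up to a constant factor.
- **Many looks.** The shortfall from unlimited feedback is of order $\min(\ln n,\ln^2n/k)$, up to an additive constant. It is bounded if and only if $k$ is at least of order $\ln^2n$.
- **Regular looks.** By Eq. (4), $k$ equally spaced looks gain only $\frac12\ln k+O(1)$. With this spacing, of order $n$ looks are needed to make the shortfall bounded.

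*Conclusions.* Expected utility and reliability select the same protocols at exponential order, but they assign different values to information about the battery. The first assigns it none. The second assigns it the value (4), in which the risk parameter of the first reappears. The formula interpolates between the blind engine and the hypothesis-testing limit, and shows that a polylogarithmic number of readings closes the gap up to a constant.

We have not determined the bounded remainder, so for a bounded number of looks our results say only that the gain is bounded. We have also not charged Alice for recording or erasing her readings. A natural next problem is the value of alarms, which would interrupt a block when the battery crosses a preset level.

## References

[1] M. Arcos, P. Faist, T. Sagawa, and J. Oppenheim, *Adversarial Thermodynamics*, arXiv:2510.08298.

[2] J. L. Kelly, Bell Syst. Tech. J. **35**, 917 (1956).

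[3] C. Bleuler, A. Lapidoth, and C. Pfister, Entropy **22**, 316 (2020).

[4] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

[5] L. Breiman, in *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, p. 65 (1961).

[6] M. Kulldorff, SIAM J. Control Optim. **31**, 52 (1993).

[7] S. Browne, Adv. Appl. Probab. **31**, 551 (1999).

[8] H. Föllmer and P. Leukert, Finance Stoch. **3**, 251 (1999).

[9] M. Arcos, R. Renner, and J. Oppenheim, *A resource theory of gambling*, arXiv:2510.08418.

[10] E. O. Taga, S. Oymak, and S. Shekhar, *Learning to Bet for Horizon-Aware Anytime-Valid Testing*, arXiv:2603.19551.

[11] J. Åberg, Nat. Commun. **4**, 1925 (2013).

[12] M. Horodecki and J. Oppenheim, Nat. Commun. **4**, 2059 (2013).

[13] V. Strassen, in *Trans. Third Prague Conf. Information Theory*, p. 689 (1962).

[14] I. Csiszár and G. Longo, Studia Sci. Math. Hungar. **6**, 181 (1971).

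[15] H.-C. Cheng and B. Nakiboğlu, *Refined strong converse for the constant composition codes*, in *Proc. IEEE ISIT* (2020).

[16] S. Geiss, Stoch. Stoch. Rep. **73**, 241 (2002).

[17] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, Ann. Statist. **44**, 660 (2016).

[18] A. B. Wagner, N. V. Shende, and Y. Altuğ, IEEE Trans. Inf. Theory **66**, 6660 (2020).

[19] I. Pikovsky and I. Karatzas, Adv. Appl. Probab. **28**, 1095 (1996).

[20] W. Hoeffding, Ann. Math. Statist. **36**, 369 (1965).

[21] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[22] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities* (Cambridge University Press, 1934).

---

# Supplementary Material

Both proofs use the verification method of stochastic control. We construct an approximation to the conditional failure or success probability, and perturb it by cubic terms so that it becomes a submartingale or a supermartingale. When the deficit becomes large, we stop and apply standard large-deviation estimates.

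## A. Notation and large-deviation estimates

Fix $r>-1$, with $r=0$ for Theorem 2. Write $G=Q_\mu$, $R=R_\mu$, $d=d_\mu$ and $\theta=1-\mu=r\mu$. Let $\sigma^2>0$ be the variance of $w_G$ under $G$, and set $Z=(w_G-R)/\sigma$ and $\gamma=\mathbb E_GZ^3$. Substitution in Eq. (2) gives
$$G=P\,e^{\,d-r(w_G-R)}.\tag{A1}$$
We will use the quadratic polynomial
$$h(s)=\begin{cases}-s^2/(2\theta),&r\ne0,\\ K+\sigma s+\sigma\gamma s^2/6,&r=0.\end{cases}$$

Define $J$ by $J(R_\nu)=d_\nu$ for $\nu>0$. Every protocol on $t$ rounds, with any number of looks, satisfies
$$\Pr(W_t<ty)\ge e^{-tJ(y)-o(t)}\quad(y<K),\qquad \Pr(W_t\ge ty)\le e^{-tJ(y)}\quad(y>K)\tag{A2}$$
for $y$ in the domain of $J$. Indeed, by Eq. (3) the success event $E$ has $Q^{\otimes t}(E)\le e^{-ty}$. The first inequality is Hoeffding's bound for such an event [20]. The second follows from data processing for $D_\nu$, where $R_\nu=y$.

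Let $I$ be the Cramér rate function of $w_G$ under $P$, let $\bar w=\mathbb E_Pw_G$, and let $S_t$ be the work of the constant bet $G$. Cramér's theorem [21] gives
$$\Pr(S_t<ty)\le e^{-tI(y)}\quad(y<\bar w),\qquad \Pr(S_t\ge ty)\ge e^{-tI(y)-o(t)}\quad(\bar w<y<\max w_G).\tag{A3}$$
The $o(t)$ terms in Eqs. (A2) and (A3) do not depend on the protocol. By monotonicity in $y$, they are uniform on compact subsets of the stated ranges.

We need the local shapes of $I$ and $J$. With $\psi(\nu)=\ln\sum_xP^\nu Q^{1-\nu}$, we have $\partial_\nu R_\nu=\nu\psi''$, $\partial_\nu d_\nu=(\nu-1)\psi''$ and $\sigma^2=\mu^2\psi''(\mu)$. For $r\neq0$, these identities and Eq. (A1) show that $K-R$ and $\bar w-R$ have the sign of $r$, and that
$$I(R+\sigma z)=d-r\sigma z+\frac{z^2}2+O(|z|^3),\qquad J(R+\sigma z)=d-r\sigma z+\frac{z^2}{2\mu}+O(|z|^3).\tag{A4}$$

For $r=0$, let $y_I(s)$ and $y_J(s)$ be the points at which $I$ and $J$ equal $s^2/2$, taken above $K$ if $s>0$ and below $K$ if $s<0$. Here $I(\psi'(\nu))=d_\nu$ and $R_\nu=\psi'(\nu)+d_\nu$. Solving $d_\nu=s^2/2$ gives $\sigma(\nu-1)=s-\gamma s^2/3+O(|s|^3)$, and hence
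$$y_I(s)=h(s)+O(|s|^3),\qquad y_J(s)=h(s)+\frac{s^2}2+O(|s|^3).\tag{A5}$$

## B. Comparison functions

**The score of a bet.** In the converse proofs we replace $w_q$ by $\max(w_q,-L)$ in all rounds up to the stopping time introduced below. This can only help Alice, and it makes the increments bounded. For $r\ne0$, put
$$\kappa_q(s)=d+\ln\mathbb E_P\,e^{(s/\sigma-r)(w_q-R)},\qquad H_q(s)=-\kappa_q(s)/\theta.$$
For $r=0$, let $\sigma_q$ be the standard deviation of $w_q$ under $P$, and put
$$H_q(s)=\mathbb E_Pw_q+s\sigma_q+\sigma\gamma s^2/6.$$

In both cases $H_q(0)$ is an increasing function of the certainty equivalent of $w_q$, and $H_G(0)=h(0)$. Without truncation, $G$ is the unique maximizer of the certainty equivalent [1,3]. We fix $L$ large enough that this remains true after truncation and that bets near $G$ are unaffected. For $r\ge0$ this is possible because the certainty equivalent of any affected bet tends to $-\infty$ with $L$. For $r<0$, the affected bets are bounded away from $G$, and truncation adds at most $e^{rL}$ to $\mathbb E_Pe^{-rw_q}$.

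Write a full-support bet as $q\propto Ge^{\mu f}$ with $\mathbb E_Gf=0$. Set $\|f\|^2=\mathbb E_Gf^2$ and $v=\mathbb E_G[Zf]$, so that $|v|\le\|f\|$. For small $s$ and $f$,
$$H_q(s)=h(s)+sv-\tfrac12\|f\|^2+O\big((|s|+\|f\|)^3\big).\tag{B1}$$
For $r=0$, this follows from $\mathbb E_Pw_q=K-\frac12\|f\|^2+O(\|f\|^3)$ and $\sigma_q=\sigma+v+O(\|f\|^2)$. For $r\ne0$, Eq. (A1) gives $\kappa_q(s)=\ln\mathbb E_G\exp[sZ+(s/\sigma-r)\ln(q/G)]$. Its second-order expansion is
$$\tfrac12\|sZ-\theta f\|^2+\tfrac12\theta\mu\|f\|^2=\tfrac12s^2-\theta\big(sv-\tfrac12\|f\|^2\big).$$

**Constants.** We choose, in this order, a large $A$, then small $f_0,s_0,z_0$, and then large $B,C_1,t_*$. Each is taken sufficiently large or small given its predecessors. Constants in $O(\cdot)$ depend only on $P,Q,r$. Constants in $O_*(\cdot)$ may also depend on $A,f_0,s_0,z_0,B$, but not on $C_1$ or $t_*$.

Call a bet *tame* if it has full support and $\|f\|\le f_0$, and *wild* otherwise. For wild bets we use the conventions $v=0$ and $\|f\|=1$. By compactness, there is $c_0>0$, determined before $s_0$, such that
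$$H_q(0)\le h(0)-c_0\quad\text{for all wild bets}.\tag{B2}$$
For every bet, let $\hat v=\min(|v|,1/B)$.

We now define a function $h_q$ for a round whose bet is committed, and a function $h_*$ for a round whose bet is still open. **From here on, the upper sign refers to the converse and the lower sign to achievability.**

For the converse, let $\omega(u)=(B|u|-1+e^{-B|u|})/B^2$ and define, for all bets,
$$h_*(s)=h^+(s):=h(s)+\tfrac12s^2+A|s|^3,\qquad h_q(s)=h_*(s)-\omega(s-v).$$

For achievability we use only the bets $q_v\propto Ge^{\mu vZ}$ with $|v|\le1/B$. They are tame, belong to the family (2), and satisfy $w_{q_v}\ge w_G-O(1/B)$. Define
$$h^-(s)=h(s)-A|s|^3,\qquad h_{q_v}(s)=h^-(s)+sv-\tfrac12v^2-A|v|^3,\qquad h_*=\max_{|v|\le1/B}h_{q_v}.$$
The maximizer $v(s)$ is the solution of $v+3Av|v|=s$, truncated to $[-1/B,1/B]$.

**Lemma.** *In both constructions, $h_q$ and $h_*$ are $C^1$ and piecewise $C^2$. For $|s|\le s_0$ they have the following properties.*

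1. *For tame bets, $\pm[h_q(s)-H_q(s)]\ge\frac A{100}(|s|+\|f\|)^3$. For wild bets, which occur only in the converse, $h_q(s)-H_q(s)\ge c_0/2$.*
2. *We have $h_q\le h_*$. Both functions differ from $h^\pm$ by $O(1/B)$, and the same holds for their first derivatives.*
3. *We have $h_q'=h'(0)+O(|s|+\hat v)$ and $h_*'=h'(0)+O(|s|)$.*
4. *We have $h_q''=h''+O_*(|s|+\hat v)$ and $h_*''=h''+1+O_*(|s|)$. Both lie within $6As_0$ of the interval $[h'',h''+1]$.*

*Proof.* Consider the converse first. We have $\omega''(u)=e^{-B|u|}$, $|\omega'(u)|\le\min(|u|,1/B)$ and $0\le\omega(u)\le|u|/B$. Together with $1-e^{-B|s-v|}\le B(|s|+\hat v)$, these give parts 2–4.

The function $\omega$ decreases with $B$. Expanding it at $B=12A$ shows that $\omega(u)\le u^2/2-A|u|^3$ whenever $B\ge12A$ and $|u|\le1/(6A)$. Write $f=vZ+f_\perp$. For tame bets, Eq. (B1) then gives
$$h_q(s)-H_q(s)\ge A|s|^3+A|s-v|^3+\tfrac12\|f_\perp\|^2-O\big((|s|+\|f\|)^3\big).$$
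Now $\frac12\|f_\perp\|^2\ge A\|f_\perp\|^3$ and $|s|+\|f\|\le2(|s|+|s-v|+\|f_\perp\|)$. The three positive terms therefore sum to at least $\frac A{72}(|s|+\|f\|)^3$, which proves part 1 for tame bets. For wild bets it follows from Eq. (B2), because $h_q(s)=h(0)+O(s_0)$ and $H_q(s)=H_q(0)+O(s_0)$.

For achievability, part 1 follows directly from Eq. (B1). Parts 2–4 follow from $h_{q_v}'=(h^-)'+v$ and $h_*'=(h^-)'+v(s)$. Here $|v(s)|\le\min(|s|,1/B)$. The derivative $v'(s)$ equals $1/(1+6A|v(s)|)$, except in the truncated range, where it vanishes and $|s|\ge1/B$. ∎

**Bookkeeping.** We index each round by the number $t$ of rounds remaining before it is played. A protocol consists of *commitment steps*, at which a new block is fixed, and *round steps*. At any stage let $t'\le t$ be the number of rounds that remain after the current block. Thus $t'=t$ just before a commitment, and $t'=0$ in the last block. Define
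$$U(s)=\sum_{i=t'+1}^{t}h_{q_i}(s)+t'h_*(s),\qquad \bar v_t=\frac1t\sum_{i=t'+1}^t\hat v_i,$$
where $q_i$ is the bet of round $i$. For round $t$, whose bet is described by $f$, put
$$\rho=|s|+\|f\|+\bar v_t,\qquad e_t=\frac A{1000}\big(\bar v_t^3-4\hat v_t^3\big)+C_1t^{-3/2}.$$
The allowance $e_t$ is known before the round is played. For a tame bet, part 1 of the Lemma implies
$$\pm[h_q(s)-H_q(s)]+e_t\ge\frac{A\rho^3}{4000}+C_1t^{-3/2}.\tag{B3}$$
For every $\alpha>0$ we have $\rho/t\le\alpha\rho^3+\alpha^{-1/2}t^{-3/2}$. With $A$ and $C_1$ large, the right side of Eq. (B3) therefore dominates the errors of the form $O(\rho^3)+O_*(\rho/t+t^{-2})$ that arise below. For a wild bet, the left side is at least $c_0/2$.

Hardy's inequality [22] states that $\sum_t\big(t^{-1}\sum_{i\le t}a_i\big)^3\le\frac{27}8\sum_ta_t^3$ for $a_i\ge0$. We apply it to $a_i=\hat v_i\le1/B$ and take $t_*\ge C_1^2$. On every path and for every $\tau\ge t_*$, this gives
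$$\sum_{t>\tau}e_t\le\frac\tau B+2.\tag{B4}$$
This estimate makes the final error independent of the schedule.

## C. Proof of Theorem 1

Let $r\ne0$ and $\chi=\pm\operatorname{sgn}r$. Let $p$ be the probability of the rare event, which is failure for $r>0$ and success for $r<0$. We need a lower bound on $p$ when $\chi=1$ and an upper bound when $\chi=-1$.

Let $g$ be the work still missing, and define
$$X=\frac{g-tR}\sigma,\qquad \Lambda=-\theta U,\qquad V=t-t'+\mu t'.$$
Note that $-\theta h''=1$ and $-\theta(h''+1)=\mu$. By the Lemma, $\Lambda''/t$ lies between positive constants that depend only on $\mu$. Moreover,
$$\Lambda'(0)=O(t/B),\qquad \Lambda''(s)=V\,[1+O_*(|s|+\bar v_t)].\tag{C1}$$
Let $\Pi$ be the product of $[1+r(1-t_j/t_{j-1})]^{1/2}$ over the blocks committed so far, with $t_{k+1}=0$. Our approximation is
$$N=\Pi\,V^{-1/2}\exp[-td+r\sigma X+\Psi(X)],\qquad \Psi(X)=\min_{|s|\le s_0}[\Lambda(s)-sX].$$
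Before the first commitment, $\Lambda(0)=\Lambda'(0)=0$ and $X=b/\sigma$. Hence $\Psi(X)=O(b^2/n)$ and
$$\ln N_{\rm start}=-nd-\tfrac12\ln n+rb+O(1).\tag{C2}$$

We stop after the first round at which $|X|\ge z_0t$ or $t=t_*$, and let $\tau$ be the number of rounds then remaining. This stopping time is used only in the analysis. Up to and including it, $|X|\le2z_0t$, so the minimizer $s$ satisfies $|s|\le s_0/2$.

For achievability, Alice follows a schedule in $\mathcal S$ that maximizes $\Gamma_r$. At a commitment with $|X|<z_0t$, she computes the minimizer $s$ and plays $q_{v(s)}$ throughout the block. Otherwise she plays $G$.

**Commitment steps.** By Eq. (8), $\Pi V^{-1/2}$ does not change. In the converse, $U$ decreases pointwise, so $\chi\ln N$ does not decrease. For achievability, $h_{q_{v(s)}}$ and $h_*$ have the same value and derivative at $s$. Since the new $\Lambda$ is convex, $N$ does not change.

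**Round steps.** Let the bet be $q$, and set $\xi=(w_q-R)/\sigma$. After the round, $X$, $V$ and $\Lambda$ become $X-\xi$, $V-1$ and $\Lambda_1=\Lambda+\theta h_q$. Denote the new $\Psi$ and $N$ by $\Psi_1$ and $N_1$. Let $\bar s$ minimize
$$F(u)=\Lambda_1(u)+\kappa_q(u)-uX,$$
and put $\bar\xi=\kappa_q'(\bar s)$, so that $\Lambda_1'(\bar s)=X-\bar\xi$.

The quantities $\xi$, $\kappa_q'$ and $h_q'$ are bounded, and $\Lambda_1''$ is of order $t$. Thus $\bar s$ and the minimizers defining $\Psi_1(X+O(1))$ are all $s+O(1/t)$, and in particular they are interior. The second derivative of $\Psi_1$ is $-1/\Lambda_1''$ evaluated at the minimizer. Taylor expansion about $X-\bar\xi$, together with Eq. (C1), gives
$$\Psi_1(X-\xi)=\Lambda_1(\bar s)-\bar s(X-\xi)-\frac{(\xi-\bar\xi)^2}{2V}+O_*(\rho/t+t^{-2}).$$

Under the distribution $P\exp[d+(\bar s-r\sigma)\xi-\kappa_q(\bar s)]$, the variable $\xi$ has mean $\bar\xi$ and variance $\kappa_q''(\bar s)=1+O(\rho+1/t)$. The quadratic term therefore contributes $-1/(2V)$ to $\ln\mathbb EN_1$, within the stated error. This cancels the contribution $\frac12\ln[V/(V-1)]$ of the prefactor. Conditionally on the past, we obtain
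$$\ln\frac{\mathbb EN_1}{N}=F(\bar s)-\Psi(X)+O_*(\rho/t+t^{-2}).$$

Since $F(u)=\Lambda(u)-uX+\theta[h_q(u)-H_q(u)]$, comparing the two minimizations yields
$$\theta[h_q(\bar s)-H_q(\bar s)]\le F(\bar s)-\Psi(X)\le\theta[h_q(s)-H_q(s)].$$
We use the left inequality if $\chi=1$ and the right one if $\chi=-1$. Evaluating $\rho$ at $\bar s$ instead of $s$ changes the error only by $O_*(t^{-2})$. For a tame bet, the error is absorbed by Eq. (B3). For a wild bet, it is $O_*(1/t_*)$ and is absorbed by $c_0/2$. In all cases,
$$\chi\ln\frac{\mathbb EN_1}N\ge-|\theta|e_t.$$
Consequently, up to the stopping time,
$$M=N\exp\Big(\chi|\theta|\sum_{i>t}e_i\Big)$$
is a submartingale if $\chi=1$ and a supermartingale if $\chi=-1$.

**Stopping.** Let $p_\tau$ be the conditional probability of the rare event at the stopping time. Put $z=X/\tau$ and $y=R+\sigma z$, and suppose first that $|z|\ge z_0$. By part 2 of the Lemma, up to $O(1/B)$, the function $\Lambda(s)/\tau$ equals $\mu s^2/2-\theta A|s|^3$ in the converse and $s^2/2+\theta A|s|^3$ for achievability. Evaluating the minimum at $s=z/\mu$ or $s=z$, respectively, causes an error $O(A^2z^4)=O(|z|^3)$ per round. By Eq. (A4),
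$$-\frac1\tau\ln\frac{N\sqrt V}{\Pi}=O(|z|^3+1/B)+\begin{cases}J(y)+\theta A|z/\mu|^3&\text{(converse)},\\ I(y)-\theta A|z|^3&\text{(achievability)}.\end{cases}$$
We compare this with Eq. (A2) in the converse. For achievability we use Eq. (A3) and $w_{q_v}\ge w_G-O(1/B)$. In all four cases the term containing $A$ has the required sign and dominates the errors. Hence
$$\chi\ln\frac{\Pi p_\tau}N\ge z_0^3\tau-C,\tag{C3}$$
where $C$ denotes a constant independent of $n$, $b$, $\mathcal S$ and the protocol.

Equation (C3) also holds, after enlarging $C$, when $\tau=t_*$ and $|z|<z_0$. In that case $N/\Pi$ is bounded above and below by positive constants, and $p_\tau\le1$. When $\chi=1$, Eq. (A2) or (A3) bounds $p_\tau$ below by a positive constant.

Each term of $\Gamma_r(\mathbf t)$ lies between $0$ and $\frac12\ln(t_{j-1}/t_j)$, as shown in Sec. E. Whatever schedule $\mathbf t$ is finally realized, we thus have $\ln\Pi=r\Gamma_r(\mathbf t)+O(\ln\tau)$. The margin $z_0^3\tau$ in Eq. (C3) absorbs this error and the term $\tau/B$ in Eq. (B4). For achievability, $\Gamma_r(\mathbf t)=\Gamma_r(\mathcal S)$. In the converse, $\Gamma_r(\mathbf t)\le\Gamma_r(\mathcal S)$ and $\chi r>0$. In both cases, at the stopping time,
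$$\chi\ln\frac{e^{r\Gamma_r(\mathcal S)}p_\tau}{M}\ge-C.$$
Optional stopping now gives $\chi\ln[e^{r\Gamma_r(\mathcal S)}p/N_{\rm start}]\ge-C$. Randomized protocols are covered by conditioning on their random seed. With Eq. (C2), the two choices of sign prove Eq. (5).

Equation (6) follows by taking $b=\frac{\ln n}{2r}+\Gamma_r(\mathcal S)\pm C'$ for a large constant $C'$. This choice is $O(\ln n)$ and so lies in the permitted range. ∎

## D. Proof of Theorem 2

Now $r=0$, $G=P$ and $R=K$. Put $\zeta=\Phi^{-1}(\epsilon)\pm n^{-1/2}$ and consider the target
$$nh_*(\zeta/\sqrt n)+\Gamma_0(\mathcal S)\pm C',\tag{D1}$$
where the large constant $C'$ is chosen last. This target differs from $nK+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+\Gamma_0(\mathcal S)$ by a bounded amount. We show that with the upper sign every $\mathcal S$-protocol fails with probability at least $\Phi(\zeta)$, and that with the lower sign some $\mathcal S$-protocol fails with probability at most $\Phi(\zeta)$.

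Besides the missing work $g$, we track an adjusted deficit $\hat g$. It starts at $nh_*(\zeta/\sqrt n)$, and in round $t\ge2$ it changes to
$$\hat g-w_q+\delta_t,\qquad \delta_t=\frac{t'}{2t(t-1)}\pm e_t.$$
Over a block that ends with the $j$th look, the first terms of $\delta_t$ sum to exactly $\frac12(1-t_j/t_{j-1})$. In the last block they vanish.

Define $s$ by $U(s)=\hat g$, and let
$$N=\Phi(\sqrt t\,s),$$
so that $N_{\rm start}=\Phi(\zeta)$. We stop after the first round at which $|\hat g-tK|\ge z_0t$ or $t=t_*$, and again let $\tau$ be the number of rounds remaining. The Lemma gives $U(0)=tK+O(t/B)$ and $U'\ge\sigma t/2$. Thus $s$ is well defined and $|s|\le s_0/2$, up to and including the stopping time.

For achievability, Alice follows a schedule in $\mathcal S$ that maximizes $\Gamma_0$. At a commitment she chooses $q_{v(s)}$ if $|\hat g-tK|<z_0t$, and $P$ otherwise. She can compute $\hat g$ from the battery level and her own earlier bets.

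**Commitment steps.** In the converse, $U$ decreases pointwise, so $s$ and $N$ do not decrease. For achievability, $U(s)$ is unchanged, and so is $N$.

**Round steps.** Let $U_1=U-h_q$, $s_1$ and $N_1$ be the quantities after the round. With $Y=\sqrt t\,(\sqrt{t-1}\,s_1-\sqrt t\,s)$, we have exactly
$$\mathbb EN_1-N=\frac{\Phi'(\sqrt t\,s)}{\sqrt t}\,\Xi,\qquad \Xi=\mathbb E\int_0^Ye^{-su-u^2/(2t)}\,du.$$
We must show that $\pm\Xi\ge0$. Set
$$m=\frac{U_1'(s)}{t-1},\qquad \lambda=\frac{\sigma\gamma}6+\frac{t'}{2t},\qquad \Delta=(t-1)(s_1-s).$$
The Lemma gives $m=\sigma+O(|s|+\bar v_t)$ and $\Delta=O(1)$.

Suppose first that the bet is tame. Expanding $U_1(s_1)-U_1(s)=h_q(s)-w_q+\delta_t$ by part 4 of the Lemma, we find
$$m\Delta+\frac{\lambda\Delta^2}t=h_q(s)-w_q+\delta_t+O_*(\rho/t+t^{-2}).$$
Also, $Y=(1+\frac1{2t})\Delta-\frac s2+O(\rho/t+t^{-2})$. Define
$$Y_0=\frac{h_q(s)-w_q+\delta_t}{m}-\frac s2.$$
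Our choice of constants ensures that $h_q(s)-K$ and $\delta_t$ are $O(\rho+1/t)$. Hence $Y_0=-Z+O(\rho+1/t)$, and
$$Y=Y_0-\frac1t\Big(\frac Z2+\frac{\lambda Z^2}\sigma\Big)+O_*(\rho/t+t^{-2}).$$
The difference $Y-Y_0$ contributes $-\lambda/(\sigma t)$ to $\Xi$, and the factor $e^{-u^2/(2t)}$ contributes $\gamma/(6t)$. The skewness cancels between them, leaving
$$\Xi=\mathbb E\int_0^{Y_0}e^{-su}\,du-\frac{t'}{2\sigma t^2}+O_*(\rho/t+t^{-2}).$$

We have $\mathbb EY_0=O(\rho+1/t)$, $\operatorname{Var}Y_0=\sigma_q^2/m^2$ and $\mathbb EY_0^3=-\gamma+O(\rho+1/t)$. Expanding in $s$ therefore gives
$$\mathbb E\int_0^{Y_0}e^{-su}\,du=\mathbb EY_0-\frac{s\sigma_q^2}{2m^2}-\frac{\gamma s^2}6+O(\rho^3+\rho/t).$$
Multiply by $m$ and use $m+\sigma_q^2/m=2\sigma_q+O(\rho^2)$. The term containing $t'$ cancels against the first term of $\delta_t$, and we arrive at
$$m\,\Xi=h_q(s)-H_q(s)\pm e_t+O(\rho^3)+O_*(\rho/t+t^{-2}).$$
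Equation (B3) shows that $\pm\Xi\ge0$.

For a wild bet, the leading-order expansion suffices. It gives $m\Xi=K-\mathbb E_Pw_q+O(s_0+1/B)+O_*(1/t)$, which is positive by Eq. (B2).

Thus, up to the stopping time, $N$ is a submartingale in the converse and a supermartingale for achievability.

**Stopping.** The part of $\Gamma_0(\mathbf t)$ not yet added to $\hat g$ lies between $0$ and $\sum_{t\le\tau}1/(2t)$. Equations (B4) and (D1) therefore give
$$\pm(g-\hat g)\ge C'-\tau/B-O(\ln\tau).\tag{D2}$$
Let $p_\tau$ be the conditional failure probability at the stopping time. We claim that $\pm(p_\tau-N)\ge0$.

If $\tau=t_*$, then $\hat g=O(t_*)$. For large $C'$, Eq. (D2) makes failure certain in the converse, because the work per round is bounded above. It makes success certain for achievability, because the work of each $q_v$ is bounded below.

If $\tau>t_*$, then $|\hat g/\tau-K|\ge z_0$ and $\hat g/\tau=h^\pm(s)+O(1/B)$, so $|s|$ is of order $z_0$. The term $\pm A|s|^3$ in $h^\pm$ dominates the errors in Eqs. (A5) and (D2). In the converse, Alice therefore still needs work at a rate of at least $y_J(s)+|s|^3$. For achievability, since $w_{q_v}\ge w_G-O(1/B)$, she succeeds whenever the constant bet would reach the rate $y_I(s)-|s|^3$ in the remaining rounds.

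The smaller of $N$ and $1-N$ is $e^{-\tau s^2/2+o(\tau)}$. The functions $I$ and $J$ are strictly decreasing below $K$ and strictly increasing above it, so the margin $|s|^3$ separates the exponents by a positive constant. For large $t_*$, Eqs. (A2) and (A3) now prove the claim for either sign of $s$.

Optional stopping gives $\pm[\Pr(\text{failure})-\Phi(\zeta)]\ge0$. As before, randomized protocols are covered by conditioning on the seed. ∎

## E. Optimization of the schedule

Let $\varphi(u)=\frac1{2r}\ln[1+r(1-e^{-u})]$, interpreted as $\frac12(1-e^{-u})$ at $r=0$. Then
$$\Gamma_r(\mathbf t)=\sum_j\varphi(u_j),\qquad u_j=\ln\frac{t_{j-1}}{t_j},\qquad \sum_ju_j\le\ln n.$$
For $r>-1$, the derivative
$$\varphi'(u)=\frac1{2[(1+r)e^u-r]}$$
decreases from $\frac12$ to $0$. Thus $\varphi$ is increasing and concave, with $0\le\varphi(u)\le u/2$. Jensen's inequality gives $\Gamma_r(\mathbf t)\le k\varphi(\bar u)$ for every schedule with at most $k$ looks, where $\bar u=(\ln n)/k$. This is the leading term of Eq. (9).

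It remains to bound the cost of rounding to integer times. The function $\eta(u)=u/2-\varphi(u)$ is increasing and convex, and $\eta'(u)=O(1-e^{-u})$. For $t_j=\lceil n^{1-j/k}\rceil$ we have $\sum_ju_j=\ln n$ and $u_j\le\bar u+2/t_{j-1}$. Repeated times contribute nothing to $\Gamma_r$ and can be deleted. By convexity,
$$k\varphi(\bar u)-\Gamma_r(\mathbf t)=\sum_j[\eta(u_j)-\eta(\bar u)]\le\sum_j\frac{2\eta'(u_j)}{t_{j-1}}=O\Big(\sum_j\frac{t_{j-1}-t_j}{t_{j-1}^2}\Big)=O(1),$$
because the last sum is at most $\sum_{t\ge1}t^{-2}$. Together with Theorems 1 and 2, this proves the Corollary.

The three cases in the main text follow from the shape of $\varphi$. For few looks, we use $\varphi(u)=\varphi(\infty)+O(e^{-u})$ and $ke^{-\bar u}=O(1)$. For many looks, the shortfall is $k\eta(\bar u)+O(1)$, and $\eta(u)$ is comparable to $\min(u,u^2)$. For $k+1$ blocks of equal length, the fractions $1-t_j/t_{j-1}$ are $\frac1{k+1},\dots,\frac12$, so that $\Gamma_r=\frac12\ln k+O(1)$. ∎
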